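# The value of choosing the opponent in top-κ selection with pairwise comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure that selects the $\kappa$ alternatives with the highest Borda scores may choose both members of each comparison, or it may nominate one and draw the opponent at random. We ask how many samples the choice of opponent can save. For normal outcomes with a common known variance, as the error probability tends to zero, uniformly random opponents multiply the optimal expected number of samples by at most $(4+3\sqrt2)/8\approx1.0303$. This holds for any number of alternatives, any subset size and any means with a unique top set, and the constant is best possible. It follows from a finite-budget inequality that controls all scores and score differences at once. We extend the bound to unequal variances and to binary outcomes with a small score gap, and give two sequential procedures. If the means are known to be differences of latent qualities, the sharp factor for $K$ alternatives rises to $4(K-1)/(K+2)$.

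*Keywords:* pairwise comparisons, subset selection, Borda score, budget allocation

## 1. Introduction

Consider a league organiser who wants to find the strongest few teams using as few matches as possible. When one team's standing is in doubt, that team should play again. It is less clear whom it should play. A match between two doubtful teams gives information about both. A match between direct rivals also counts twice in the difference of their scores. These effects suggest that a good choice of opponent should save a large part of the budget.

Existing methods differ on this point. The Active Ranking (AR) algorithm of Heckel et al. (2019) draws opponents uniformly at random. The POCBAm and PKG procedures of Groves and Branke (2019) search over all pairs at every step. Groves and Branke find that AR needs many more samples on unstructured problems, and they attribute this to its random opponents. The methods also use different estimators and stopping rules, however, so the experiment does not isolate the cost of random matching.

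We isolate that cost by comparing the best procedure of each kind on the same instance. We make four contributions.

1. When variances are equal, any allocation of comparisons can be replaced by a random-opponent allocation that is at most $3.04\%$ larger and estimates every score and score difference at least as precisely. For unequal variances, the same holds if opponents are drawn in proportion to the standard deviations. For normal outcomes with known variances, this bounds the ratio of optimal sample sizes as the error probability tends to zero. The constant is sharp.
2. We give a sequential procedure that attains the random-opponent optimum in this limit. In the normal model of item 1, a second and much simpler rule attains at least $97\%$ of the best convergence rate for the objective of POCBAm, at a given limiting threshold.
3. We extend the bound to binary outcomes with a small score gap. On the binary unstructured model of Groves and Branke, with a fixed fraction of alternatives selected, the ratio of optimal high-confidence costs tends in probability to $32/(3\pi^2)\approx1.081$ as the number of alternatives grows.
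4. For normal outcomes of equal variance with a known additive structure, the sharp factor is $4(K-1)/(K+2)$.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 proves the main inequality and analyses the procedures. Section 5 evaluates the cost on particular scoring models, and Section 6 concludes.

## 2. Problem Definition

There are $K\ge3$ alternatives and $M=K(K-1)/2$ pairs. Comparing the pair $e=\{i,j\}$, $i<j$, returns an independent sample of $X_{i,j}$, with unknown mean $\mu_e=\mu_{i,j}$ and standard deviation $\sigma_e>0$. We use two sampling models.

- **Value-based:** $X_{i,j}$ is normal with known variance, and $X_{j,i}=-X_{i,j}$.
- **Binary:** $X_{i,j}$ is Bernoulli with $\mu_e\in(0,1)$, and $X_{j,i}=1-X_{i,j}$.

The Borda score of $i$ is $S_i=\sum_{j\ne i}\mu_{i,j}$. For $1\le\kappa<K$, we call $\mu$ an *instance* if the set $I$ of the $\kappa$ highest scorers is unique. For $p\in I$ and $q\notin I$, write $\Delta_{pq}=S_p-S_q$. Let $g_i$ be the smallest such gap involving $i$, and let $\Delta=\min_i g_i$.

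An *allocation* is a vector $n\in[0,\infty)^M$, of size $|n|=\sum_e n_e$. Let $\mathcal R$ be the family of sets of one or two alternatives, and define

$$V_R(n)=\sum_{e:\,e\cap R\ne\emptyset}|e\cap R|^2\,\frac{\sigma_e^2}{n_e},\qquad R\in\mathcal R .$$

As in Groves and Branke (2019), the estimate $\hat S_p$ is the sum of the pairwise sample means of $p$. Thus $V_{\{p\}}$ is the variance of $\hat S_p$, and $V_{\{p,q\}}$ is the variance of $\hat S_p-\hat S_q$, including the effect of their negative correlation.

**Definition 2.1 (Random opponents).** Fix weights $\omega_e>0$ and put $\bar\omega_i=\sum_{e\ni i}\omega_e$. A *random-opponent procedure* nominates an alternative $i$ at each step. It then observes an opponent $j$, drawn with probability $\omega_{ij}/\bar\omega_i$, and the outcome of their comparison. A *random-opponent allocation* is one of the form

$$n_{ij}=\omega_{ij}(y_i+y_j),\qquad y\in[0,\infty)^K .$$

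These are the expected pair counts when each $i$ is nominated $\bar\omega_iy_i$ times in expectation. *Uniform matching* means $\omega\equiv1$. Put

$$\rho=\frac{\max_e\sigma_e/\omega_e}{\min_e\sigma_e/\omega_e},\qquad C(\rho)=\frac{(1+\sqrt2\rho)^2}{4\sqrt2\rho}.$$

We have $\rho=1$ for uniform matching with equal variances, and for $\omega=\sigma$ with any variances. In these cases $C(1)=(4+3\sqrt2)/8$.

A procedure is *$\alpha$-correct* if, on every instance, it stops almost surely and returns $I$ with probability at least $1-\alpha$. Let $d_e(\mu_e,\nu_e)$ be the Kullback–Leibler divergence between the outcome distributions with these means. Define

$$G_{pq}(n,\mu)=\inf_{\nu:\,S_p(\nu)\le S_q(\nu)}\sum_e n_e\,d_e(\mu_e,\nu_e),\qquad G(n,\mu)=\min_{p\in I,\,q\notin I}G_{pq}(n,\mu).$$

In the value-based model, minimising the quadratic gives

$$G_{pq}(n,\mu)=\frac{\Delta_{pq}^2}{2V_{\{p,q\}}(n)}.\tag{2.1}$$

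Let $T_{\rm pair}$ be the infimum of $|n|/G(n,\mu)$ over all allocations, and $T_{\rm rand}$ the infimum over random-opponent allocations.

The expected pair counts $\bar n$ of any $\alpha$-correct procedure satisfy $G(\bar n,\mu)\ge\log(1/(2.4\alpha))$ (Kaufmann et al., 2016, Lemma 1; Garivier and Kaufmann, 2016, Theorem 1). Its expected sample size is therefore at least $T_{\rm pair}\log(1/(2.4\alpha))$, or at least $T_{\rm rand}\log(1/(2.4\alpha))$ if it uses random opponents. Both bounds are attained as $\alpha\to0$ (Proposition 2). We call $T_{\rm rand}/T_{\rm pair}$ the *value of choosing the opponent*.

## 3. Related Work

### 3.1. Static Sampling

Estimating a Borda score is a stratified sampling problem with opponents as strata. Under several variance constraints, the optimal stratum sizes are square roots of sums of weighted multipliers (Bethel, 1989). Bounding the loss from misallocation by the Kantorovich inequality is also classical (see Kish, 1976). We use both ideas.

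Neither idea is enough here by itself. An arbitrary allocation need not be entrywise close to any random-opponent allocation, and a bound on a weighted average of variances does not control each variance. Our fixed-point construction deals with both difficulties. Optimal budget allocation with freely chosen pairs is studied by Xiao et al. (2023).

### 3.2. Active Sampling

Drawing a uniform opponent reduces Borda selection to an ordinary bandit problem (Urvoy et al., 2013; Jamieson et al., 2015). The closest result to ours is Theorem 1 of Heckel et al. (2019). It shows that AR is optimal up to universal constants and logarithmic factors when all winning probabilities lie in $[3/8,5/8]$. That theorem holds at finite confidence and for all gaps, but it leaves open whether random matching costs a few percent or a large multiple. On the same range, in the limit of high confidence and then small gap, our bound is $1.037$.

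Track-and-Stop and its successors attain the lower bound when measurements can be chosen freely (Garivier and Kaufmann, 2016; Wang et al., 2021). Goldberger and Rudi (2026) obtain such a result for top-$\kappa$ selection under latent utility models. Russac et al. (2021), Poiani et al. (2023) and Shahverdikondori et al. (2025) treat learners with only partial control over what is measured. They express the optimal cost as a restricted allocation problem, and our tracking procedure follows their approach. To our knowledge, the ratio between the restricted and unrestricted costs has not been determined for Borda scores.

## 4. Algorithm Details

### 4.1. Random-Opponent Allocations

Given multipliers $\lambda_R\ge0$, define a random-opponent allocation $n(\lambda)$ by

$$y_i=\Big(\sum_{R\ni i}\lambda_R\Big)^{1/2},\qquad n_{ij}(\lambda)=\omega_{ij}(y_i+y_j).$$

We first show that this allocation is nearly the cheapest way to obtain its own variances.

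**Lemma 1.** *Suppose $n=n(\lambda)$ has positive entries. If $V_R(n')\le V_R(n)$ whenever $\lambda_R>0$, then $|n|\le C(\rho)|n'|$.*

*Proof.* For $e=\{i,j\}$, let

$$\Lambda_e=\sum_R\lambda_R|e\cap R|^2=y_i^2+y_j^2+2\lambda_{\{i,j\}} .$$

Since $0\le\lambda_{\{i,j\}}\le\min(y_i^2,y_j^2)\le y_iy_j$, we have

$$\tfrac12(y_i+y_j)^2\le\Lambda_e\le(y_i+y_j)^2 .$$

Hence the numbers $r_e=\sigma_e\sqrt{\Lambda_e}/n_e$ all lie in an interval $[a,b]$ with $b/a=\sqrt2\rho$. By hypothesis,

$$\sum_e\frac{\Lambda_e\sigma_e^2}{n'_e}=\sum_R\lambda_RV_R(n')\le\sum_R\lambda_RV_R(n)=\sum_en_er_e^2 .$$

The Cauchy–Schwarz inequality now gives

$$\Big(\sum_en_er_e\Big)^2=\Big(\sum_e\sigma_e\sqrt{\Lambda_e}\Big)^2\le|n'|\sum_en_er_e^2 .$$

Writing $\langle\cdot\rangle$ for the average with weights $n_e/|n|$, this says that $|n|/|n'|\le\langle r^2\rangle/\langle r\rangle^2$. Averaging $(r_e-a)(b-r_e)\ge0$ gives the Kantorovich bound

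$$\langle r^2\rangle\le(a+b)\langle r\rangle-ab\le\frac{(a+b)^2}{4ab}\langle r\rangle^2=C(\rho)\langle r\rangle^2 .\qquad\square$$

It remains to choose multipliers for which all the variance targets are met together.

**Proposition 1.** *For every allocation $n'$ with positive entries, there is a random-opponent allocation $n$ such that*

$$|n|\le C(\rho)\,|n'|\qquad\text{and}\qquad V_R(n)\le V_R(n')\quad\text{for all }R\in\mathcal R .$$

*Proof.* Put $\phi_R(\lambda)=V_R(n')/V_R(n(\lambda))$, with $1/\infty=0$. Each $\phi_R$ is continuous on the simplex of probability vectors on $\mathcal R$. Map $\lambda$ to the set of probability vectors supported on the minimisers of $R\mapsto\phi_R(\lambda)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\lambda$.

Let $m=\min_R\phi_R(\lambda)$ and take any $R$ with $\lambda_R>0$. Every $i\in R$ has $y_i>0$, so $V_R(n(\lambda))$ is finite and $m=\phi_R(\lambda)>0$. Thus all the variances are finite, and $n(\lambda)$ has positive entries.

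Set $n=n(\lambda/m^2)=n(\lambda)/m$. Then $V_R(n)\le V_R(n')$ for every $R$, with equality whenever $\lambda_R>0$. Lemma 1 bounds the size of $n$. $\square$

**Corollary 1.**

*(a) On every value-based instance, $T_{\rm pair}\le T_{\rm rand}\le C(\rho)\,T_{\rm pair}$.*

*(b) Take any fixed schedule of $N$ comparisons that includes every pair. There is a distribution $\pi$ on the alternatives, depending only on the schedule, $\sigma$ and $\omega$, with the following property. One round robin, followed by $\lceil C(\rho)N\rceil$ independent nominations from $\pi$, estimates every score and score difference without bias and with no greater variance than the schedule. This holds for any outcome distributions with standard deviations $\sigma_e$.*

*Proof.* Part (a) follows from (2.1). For (b), take $n$ from Proposition 1 and put $\pi_i=\bar\omega_iy_i/|n|$. With $N'=\lceil C(\rho)N\rceil\ge|n|$, pair $e$ receives $1+B_e$ samples, where $B_e\sim{\rm Bin}(N',n_e/|n|)$. The estimates are unbiased given these counts, and

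$$\mathbb E\frac1{1+B_e}\le\frac{|n|}{(N'+1)n_e}\le\frac1{n_e}.\qquad\square$$

Giving up the choice of both alternatives is much more costly. With unit variances, a round robin has $|n|V_{\{p,q\}}=K^2(K-1)$. The minimum for a single difference is $4(K-1)^2$, by Cauchy–Schwarz. When only one gap is small, the first choice is therefore worth a factor of about $K/4$, while the second is worth at most $C(1)$.

### 4.2. Sequential Procedures

Let $n(t)$ and $\hat\mu(t)$ be the pair counts and sample means after $t$ comparisons. Step $t+1$ is *forced* if $t$ is a perfect square, or if $\hat\mu(t)$ is undefined or is not an instance. At forced steps, both procedures below nominate an alternative uniformly at random.

> **Random-opponent Tracking (RT)**
>
> NOMINATE: At an unforced step, find a random-opponent allocation $w_{ij}=\omega_{ij}(y_i+y_j)$ of size one that maximises $G(w,\hat\mu(t))$. Nominate $i$ with probability $\bar\omega_iy_i$.
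>
> STOP: When $\hat\mu(t)$ is an instance and $G(n(t)-\mathbf 1,\hat\mu(t))\ge\log(1/\alpha)+M\log(t+1)$.
>
> RETURN: The estimated top-$\kappa$ set.

RT solves a concave problem in $K$ variables at each step. The second rule needs no optimisation. It addresses the approximate probability of correct selection used by POCBAm,

$$AEPCS_t=\prod_p\Phi(z_p),\qquad z_p=\frac{|\hat S_p-c_t|}{\sqrt{V_{\{p\}}(n(t))}},$$

where $\Phi$ is the standard normal distribution function and the threshold $c_t$ separates the $\kappa$ largest estimated scores from the rest.

> **Least Certain (LC)**
>
> THRESHOLD: $c_t=\beta\hat S_{(\kappa)}+(1-\beta)\hat S_{(\kappa+1)}$, for a fixed $\beta\in(0,1)$, where $\hat S_{(k)}$ is the $k$th largest estimated score.
>
> NOMINATE: At an unforced step, the alternative with the smallest $z_p$.

The index $z_p$ is the analogue of the thresholding index of Locatelli et al. (2016). An LC step takes $O(K)$ operations.

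### 4.3. Asymptotic Optimality

**Proposition 2.** *In both sampling models, RT is $\alpha$-correct, and on every instance its stopping time satisfies $\mathbb E\tau_\alpha/\log(1/\alpha)\to T_{\rm rand}$ as $\alpha\to0$. The version that optimises over all allocations and samples pairs directly attains $T_{\rm pair}$.*

The proof adapts the standard Track-and-Stop argument and is given in the Appendix. By Corollary 1, on value-based instances with $\rho=1$, RT asymptotically uses at most $3.04\%$ more samples than any $\alpha$-correct procedure.

**Proposition 3.** *Consider a value-based instance with $\omega=\sigma$. Put $c=\beta S_{(\kappa)}+(1-\beta)S_{(\kappa+1)}$, $b_p=(S_p-c)^2$ and*

$$A^*=\sup_{|n|=1}\min_p\frac{b_p}{2V_{\{p\}}(n)} .$$

*Any rule that samples every pair infinitely often, and whose threshold tends to $c$, has $\limsup_t-t^{-1}\log(1-AEPCS_t)\le A^*$ almost surely. Under LC, the limit exists almost surely and is at least $A^*/C(1)>0.97A^*$.*

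*Proof.* For any such rule the estimates converge and $\min_pz_p\to\infty$. Hence

$$-\log(1-AEPCS_t)=(1+o(1))\min_p\frac{b_p}{2V_{\{p\}}(n(t))},\tag{4.1}$$

which proves the first claim. The forced steps ensure that LC is such a rule and that only $O(\sqrt t)$ of its first $t$ steps are forced, almost surely.

We next identify the limiting allocation. Put $\Sigma=\sum_e\sigma_e$ and define

$$\Gamma(y)=\prod_{i<j}(y_i+y_j)^{\sigma_{ij}/\Sigma},\qquad v_p(y)=\sum_{j\ne p}\frac{\sigma_{pj}}{y_p+y_j}.$$

The function $\Gamma$ is concave and homogeneous of degree one, with $\partial_p\Gamma=\Gamma v_p/\Sigma$. Since $K\ge3$, the sums $y_i+y_j$ determine $y$, so $\log\Gamma$ is strictly concave where it is finite. Let $y^*$ be its unique maximiser on $\{y\ge0:b\cdot y=1\}$. The optimality conditions are $v_p(y^*)\le\Sigma b_p$, with equality when $y_p^*>0$.

The allocation $n^*_{ij}=\sigma_{ij}(y_i^*+y_j^*)$ has $V_{\{p\}}(n^*)=v_p(y^*)$, so its rate per sample in (4.1) is $1/(2\Sigma|n^*|)$. Scale any positive allocation $n'$ so that $\max_pV_{\{p\}}(n')/b_p=\Sigma$. Its rate is then $1/(2\Sigma|n'|)$. Lemma 1, with $\lambda_{\{p\}}=(y_p^*)^2$ and all other multipliers zero, gives $|n^*|\le C(1)|n'|$. Thus $n^*$ has rate at least $A^*/C(1)$.

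It remains to show that LC converges to these proportions. Let $Y_p$ be the number of nominations of $p$ divided by $\bar\omega_p$. Every $Y_p\to\infty$, and the successive opponents of $p$ are i.i.d. The strong law gives $n_{ij}(t)\sim\sigma_{ij}(Y_i+Y_j)$, and so $z_p^2\sim b_p/v_p(Y)$. By concavity and homogeneity,

$$\Gamma(y^*)\le\nabla\Gamma(Y)\cdot y^*\le\max_p\frac{\partial_p\Gamma(Y)}{b_p}.$$

At an unforced step, the nominee $p$ attains this maximum up to a factor $1+o(1)$. The step raises $b\cdot Y$ by $b_p/\bar\omega_p$ and raises $\Gamma(Y)$ by $(1+o(1))\partial_p\Gamma(Y)/\bar\omega_p$. Forced steps do not decrease $\Gamma(Y)$, and they contribute $o(t)$ to $b\cdot Y$, which is of order $t$.

Summing the increments gives $\liminf\Gamma(Y)/(b\cdot Y)\ge\Gamma(y^*)$. By uniqueness, $Y/(b\cdot Y)\to y^*$, and hence $n(t)/t\to n^*/|n^*|$. $\square$

## 5. Evaluation on Scoring Models

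Throughout this section, matching is uniform.

### 5.1. Worst-Case Value-based Models

The following examples have means $\mu_{i,j}=\theta_i-\theta_j$. They are strongly stochastically transitive, although the procedure does not know this, and $\Delta_{pq}=K(\theta_p-\theta_q)$.

**Proposition 4.**

*(a) For each fixed $\kappa$, there are value-based instances with unit variances for which $T_{\rm rand}/T_{\rm pair}\to C(1)$ as $K\to\infty$.*

*(b) For each even $K\ge4$, there is a value-based instance with $\kappa=K/2$ and $\rho=(K-2)/\sqrt2$ for which $T_{\rm rand}/T_{\rm pair}=C(\rho)$.*

*Proof.* By Corollary 1, only lower bounds on the ratio are needed.

(a) Let $f=2-\sqrt2$. Give the top $\kappa$ alternatives quality $\theta=1/K$. Give $h=\lfloor fK\rfloor$ *rivals* quality $0$, and the remaining $l=K-\kappa-h$ *outsiders* quality $-1$. The gaps are $1$ for rivals and $K+1$ for outsiders.

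Allocate $\sqrt K$ to pairs meeting $I$, $\sqrt2$ to pairs of rivals, $1$ to rival–outsider pairs and $1/\sqrt K$ to pairs of outsiders. Put $a=f/\sqrt2+1-f=2\sqrt2-2$. The size is $(fa+o(1))K^2$. For $p\in I$, the variance $V_{\{p,q\}}$ is $(a+o(1))K$ if $q$ is a rival and $O(K^{3/2})$ if $q$ is an outsider. Therefore

$$T_{\rm pair}\le(2+o(1))K^3fa^2 .$$

Now take a random-opponent allocation with positive entries. Let $\bar y>0$ and $x\bar y$ be the averages of $y$ over rivals and outsiders. Then $|n|\ge(K-1)\bar y(h+lx)$. By Jensen's inequality, the average of $V_{\{q\}}$ over rivals is at least $(h-1)/(2\bar y)+l/((1+x)\bar y)$. Since $V_{\{p,q\}}\ge V_{\{q\}}$,

$$T_{\rm rand}\ge(2-o(1))K^3\inf_{x\ge0}\big(f+(1-f)x\big)\Big(\frac f2+\frac{1-f}{1+x}\Big).$$

The derivative in $x$ is $(1-f)\big[f/2-(2f-1)/(1+x)^2\big]$, which is positive because $1/2<f<2/3$. The infimum is thus $f(1-f/2)=f/\sqrt2$. The ratio is asymptotically at least $1/(\sqrt2a^2)=C(1)$.

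(b) Let $k=K-2$. Set $\theta=1/K$ on $I$ and $0$ elsewhere, so every gap is $1$. Fix a perfect matching between $I$ and its complement. Give its pairs variance $k^2/2$ and all other pairs variance $1$.

Allocate $k$ to matched pairs and $1$ to the others. The size is $Kk$. The variance $V_{\{p,q\}}$ is $4k$ for matched pairs and $3k+2\le4k$ for the others. Hence $T_{\rm pair}\le8Kk^2$.

For random-opponent allocations, the average of $V_{\{p,q\}}$ over matched pairs is convex in $y$. It is invariant under the permutations that preserve the matching, and these act transitively. At fixed size it is therefore minimised by constant $y$. The allocation $n\equiv1$ has size $K(k+1)/2$ and matched variance $2k(k+1)$, so $T_{\rm rand}\ge2Kk(k+1)^2$. The ratio is at least $(k+1)^2/(4k)=C(\rho)$. $\square$

### 5.2. Binary Outcomes

To a binary instance we associate the value-based instance with means $\mu_e-\frac12$ and variances $\sigma_e^2=\mu_e(1-\mu_e)$. It has the same gaps, and we mark its quantities by a superscript $v$. The following comparison is proved in the Appendix.

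**Lemma 2.** *Let $p\in I$ and $q\notin I$. If $n_e\ge m>0$ for all pairs meeting $\{p,q\}$, then*

$$\Big|\frac1{G_{pq}(n)}-\frac1{G^v_{pq}(n)}\Big|\le\frac4{m\Delta_{pq}} .$$

**Proposition 5.** *For a binary instance, let $s=\min_i\frac1{K-1}\sum_{j\ne i}\sigma_{ij}$ and $\varepsilon=\big(6\Delta/(s^2\sqrt K)\big)^{1/2}$. Both $T=T_{\rm pair}$ and $T=T_{\rm rand}$ satisfy $|\sqrt{T/T^v}-1|\le\varepsilon$. In particular, if $\varepsilon<1$,*

$$\frac{T_{\rm rand}}{T_{\rm pair}}\le C(\rho)\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2 .$$

*Proof.* The allocation $n^0_{ij}=4/g_i+4/g_j$ is a random-opponent allocation of size $B=4(K-1)\sum_i1/g_i$. It gives at least $4/\Delta_{pq}$ to each pair meeting $\{p,q\}$.

For $w$ of size one and $0<\eta<1$, apply Lemma 2 to $(1-\eta)w+\eta n^0/B$. As $G_{pq}$ is monotone and homogeneous in the allocation, in either class of allocations we obtain

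$$T\le\frac{T^v}{1-\eta}+\frac B\eta .$$

The same holds with $T$ and $T^v$ exchanged. Optimising $\eta$ gives $|\sqrt T-\sqrt{T^v}|\le\sqrt B$.

Let $Q=\sum_ig_i^{-2}\ge\Delta^{-2}$. If $G^v(n)\ge1$, then $V_{\{i\}}(n)\le g_i^2/2$ for every $i$. Cauchy–Schwarz then gives $\sum_{e\ni i}n_e\ge2s^2(K-1)^2/g_i^2$. Summing over $i$ shows that $T^v\ge s^2(K-1)^2Q$. Also $B\le4(K-1)\sqrt{KQ}$, so $B/T^v\le\varepsilon^2$. The last claim follows from Corollary 1. $\square$

As $\Delta/\sqrt K\to0$, the bound falls below $1.037$ for winning probabilities in $[3/8,5/8]$, and below $1.2$ for probabilities in $[0.1,0.9]$. The constant $C(1)$ is also approached with binary outcomes: take $\mu_{i,j}=\frac12+t(\theta_i-\theta_j)$ in Proposition 4(a), let $t\to0$, and then let $K\to\infty$.

### 5.3. The Unstructured Model

In the binary unstructured model of Groves and Branke (2019), the $\mu_e$ are independent and uniform on $[0,1]$. Some comparisons are then almost deterministic, so $\rho$ is large. Even so, random opponents cost little.

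**Proposition 6.** *In this model, if $K\to\infty$ and $\kappa/K\to\gamma\in(0,1)$, then $T_{\rm rand}/T_{\rm pair}\to32/(3\pi^2)$ in probability.*

The proof uses the following fact, established in the Appendix. All $o(\cdot)$ terms in this subsection are in probability.

**Lemma 3.** *Under these assumptions there is a set $J$ of $o(K)$ alternatives, containing those ranked $\kappa$ and $\kappa+1$, such that $\sum_{i\notin J}g_i^{-2}=o(\Delta^{-2})$. Moreover, $\Delta=o(1)$.*

*Proof of Proposition 6.* Put $m_1=\mathbb E\sigma_e=\pi/8$ and $m_2=\mathbb E\sigma_e^2=1/6$. Hoeffding's inequality gives

$$\sum_j\sigma_{ij}=(1+o(1))Km_1,\qquad\sum_j\sigma_{ij}^2=(1+o(1))Km_2,$$

uniformly in $i$. The same holds with the sums restricted to $j\notin J$. By Proposition 5 it suffices to treat the associated value-based instance. Define

$$H=\min\Big\{\sum_{i\in J}\frac1{x_i}:\ x>0,\ \ x_p+x_q\le\tfrac12\Delta_{pq}^2\ \text{ for }p\in J\cap I,\ q\in J\setminus I\Big\}.$$

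Note that $H\ge\Delta^{-2}$.

For the lower bounds, suppose $G^v(n)\ge1$. The numbers $x_i=\sum_{j\notin J}\sigma_{ij}^2/n_{ij}$, $i\in J$, are feasible for $H$ and involve disjoint sets of pairs. Cauchy–Schwarz gives

$$|n|\ge\sum_{i\in J}\frac{(\sum_{j\notin J}\sigma_{ij})^2}{x_i}\ge(1-o(1))K^2m_1^2H .$$

If also $n_{ij}=y_i+y_j$, put $A_i=\sum_{j\notin J}\sigma_{ij}^2$. Cauchy–Schwarz and $\sigma_{ij}\le1$ give $A_i^2\le x_i(A_iy_i+\sum_jy_j)$. Summing the resulting bound on $1/x_i$ over $J$, and using $|J|=o(K)$, we get $H\le(1+o(1))\sum_jy_j/(Km_2)$. Hence

$$|n|=(K-1)\sum_jy_j\ge(1-o(1))K^2m_2H .$$

For the upper bounds, take $x$ optimal for $H$. Then $x_i\le g_i^2/2$ on $J$. Fix $\delta\in(0,1)$ and set $x_i=\delta g_i^2/2$ outside $J$. Now $x_p+x_q\le(1+\delta)\Delta_{pq}^2/2$ for all $p\in I$ and $q\notin I$. By Lemma 3, $\sum_i1/x_i=(1+o(1))H$. Consider the allocations

$$n_{ij}=Km_1\sigma_{ij}\Big(\frac1{x_i}+\frac1{x_j}\Big)\qquad\text{and}\qquad n_{ij}=Km_2\Big(\frac1{x_i}+\frac1{x_j}\Big).$$

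Each has $V_{\{p\}}\le(1+o(1))x_p$ and $\sigma_{pq}^2/n_{pq}=O(x_p/K)$, so $V_{\{p,q\}}\le(1+o(1))(x_p+x_q)$. Their sizes are $(1+o(1))K^2m_1^2H$ and $(1+o(1))K^2m_2H$, and the second is a random-opponent allocation. Letting $\delta\to0$, the ratio tends to $m_2/m_1^2=32/(3\pi^2)$. $\square$

Groves and Branke report that AR uses about twice as many samples as POCBAm on this model. Their experiment has $K=5$ and moderate confidence, so Proposition 6 does not apply to it directly. It does show that, for large problems at high confidence, random matching by itself costs only about $8\%$.

### 5.4. Known Latent Qualities

Suppose now that outcomes are normal with unit variance and that the procedure knows $\mu_{i,j}=\theta_i-\theta_j$ for some unknown $\theta\in\mathbb R^K$. Define $T_{\rm pair}$ and $T_{\rm rand}$ as before, with $\nu$ restricted to the same form.

**Proposition 7.** *In this model, for every $K\ge3$ and every $\kappa$,*

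$$\sup_\theta\frac{T_{\rm rand}}{T_{\rm pair}}=\frac{4(K-1)}{K+2}.$$

*Proof.* Let $\mathcal E_n(u)=\sum_{i<j}n_{ij}(u_i-u_j)^2$. Then

$$G_{pq}(n)=\tfrac12(\theta_p-\theta_q)^2\min\{\mathcal E_n(u):u_p-u_q=1\}.$$

For $n_{ij}=y_i+y_j$ we have $\mathcal E_n(u)=\sum_iy_iD_i$, where $D_i=\sum_k(u_i-u_k)^2$. Since $(u_i-u_k)^2+(u_j-u_k)^2\ge\frac12(u_i-u_j)^2$, we have $D_i+D_j\ge\frac{K+2}2(u_i-u_j)^2$.

Given any $n'$, take $y_i=\sum_jn'_{ij}/(2(K-1))$. Then $|n|=|n'|$ and $\mathcal E_n\ge\frac{K+2}{4(K-1)}\mathcal E_{n'}$. This proves the upper bound.

For the lower bound, keep $\theta_p-\theta_q=1$ for the two boundary alternatives and send all other gaps to infinity. Putting almost all weight on $\{p,q\}$ gives $\limsup T_{\rm pair}\le2$. The vector with $u_p=\frac12$, $u_q=-\frac12$ and other entries zero has $D_i\le(K+2)/4$ for every $i$. Hence $T_{\rm rand}\ge8(K-1)/(K+2)$. $\square$

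Under a latent model, two rivals can settle their order by playing only each other. Without it, each must be measured against the whole field, which random matching already does.

## 6. Conclusion and Future Work

For high-confidence Borda selection with normal outcomes of equal known variance, choosing the opponent is worth at most a factor $(4+3\sqrt2)/8$, and this is sharp. With unequal known variances, drawing opponents in proportion to the standard deviations recovers the same bound. In both cases the opponent can be drawn without looking at the current standings.

Three questions remain. We have shown that $C(\rho)$ is sharp at $\rho=1$ and at the positive integer multiples of $\sqrt2$, but have not determined the worst case for every $\rho$. The guarantee for LC concerns $AEPCS$, and it would be useful to have an equally simple rule with the guarantee of RT. Finally, our results do not cover budgets smaller than one round robin, where scores must be estimated without observing every pair.

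## References

Bethel, J. (1989). Sample allocation in multivariate surveys. *Survey Methodology* 15.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Garivier, A., Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Goldberger, M., Rudi, N. (2026). Optimal top-k identification from pairwise comparisons. *ICML*. arXiv:2607.08979.

Groves, M., Branke, J. (2019). Top-κ selection with pairwise comparisons. *European Journal of Operational Research* 274.

Heckel, R., Shah, N. B., Ramchandran, K., Wainwright, M. J. (2019). Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics* 47.

Jamieson, K., Katariya, S., Deshpande, A., Nowak, R. (2015). Sparse dueling bandits. *AISTATS*.

Kaufmann, E., Cappé, O., Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17.

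Kish, L. (1976). Optima and proxima in linear sample designs. *Journal of the Royal Statistical Society A* 139.

Locatelli, A., Gutzeit, M., Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. *ICML*.

Poiani, R., Metelli, A. M., Restelli, M. (2023). Pure exploration under mediators' feedback. Preprint.

Russac, Y., Katsimerou, C., Bohle, D., Cappé, O., Garivier, A., Koolen, W. M. (2021). A/B/n testing with control in the presence of subpopulations. *NeurIPS*.

Shahverdikondori, M., Abouei, A. M., Rezaeimoghadam, A., Kiyavash, N. (2025). Pure exploration beyond reward feedback: the role of post-action context. arXiv:2502.03061.

Urvoy, T., Clerot, F., Féraud, R., Naamane, S. (2013). Generic exploration and K-armed voting bandits. *ICML*.

Wang, P.-A., Tzeng, R.-C., Proutiere, A. (2021). Fast pure exploration via Frank–Wolfe. *NeurIPS*.

Xiao, H., Zhang, Y., Kou, G., Zhang, S., Branke, J. (2023). Ranking and selection for pairwise comparison. *Naval Research Logistics* 70.

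## Appendix

**Proof of Proposition 2.**

*Correctness.* For each pair, average the likelihood ratio of a mean $\nu_e$ against the true mean $\mu_e$. Use the prior $N(\mu_e,\sigma_e^2)$ in the value-based model and the uniform prior in the binary model.

After $n\ge1$ samples, write $d=d_e(\hat\mu_e,\mu_e)$. In the first case the average equals $(n+1)^{-1/2}\exp(n^2d/(n+1))$. In the second it is at least $e^{nd}/(n+1)$, by the beta integral. Both are at least $e^{(n-1)d}/(n+1)$.

The product over pairs is a nonnegative martingale with mean one. If RT stops with a wrong set, then $\mu$ is one of the vectors $\nu$ in the definition of $G(\cdot,\hat\mu(t))$, so the product is at least $1/\alpha$. By Ville's inequality this has probability at most $\alpha$.

*Continuity.* The function $G(\cdot,\mu)$ is an infimum of nonnegative linear functions. It is therefore monotone, homogeneous, superadditive and upper semicontinuous. If $w_k\to w$, then for each $\eta>0$ we eventually have $w_k\ge(1-\eta)w$, so it is also lower semicontinuous. It is thus uniformly continuous on $\{w\ge0:|w|\le1\}$.

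For each $\eta>0$ and all $\mu'$ close enough to $\mu$,

$$|d_e(\mu'_e,\nu_e)-d_e(\mu_e,\nu_e)|\le\eta\,(1+d_e(\mu_e,\nu_e))\quad\text{for all }\nu_e .$$

In the value-based model this follows by expanding the squares. In the binary model, the difference is a difference of entropies plus $(\mu_e'-\mu_e)\log\frac{1-\nu_e}{\nu_e}$, and the logarithm is bounded in absolute value by $(d_e(\mu_e,\nu_e)+\log2)/\min(\mu_e,1-\mu_e)$.

Hence, given a small $\delta>0$, we can choose $\xi>0$ so that every $\mu'$ within $\xi$ of $\mu$ is an instance with top set $I$ and satisfies $|G(w,\mu')-G(w,\mu)|\le\delta$ for all $|w|\le1$.

*Stopping time.* Let $w_t$ be the conditional distribution of the pair sampled at step $t+1$. Let $E_N$ be the event that $\|\hat\mu(t)-\mu\|_\infty\le\xi$ for all $\sqrt N\le t\le N$ and $\|n(N)-\sum_{t<N}w_t\|_\infty\le N^{2/3}$.

The forced steps give every pair at least a constant times $N^{1/4}$ samples by time $\sqrt N$, except with probability $e^{-\Omega(N^{1/4})}$. Chernoff bounds for the sample means and Azuma's inequality for the counts then give $\sum_N\mathbb P(E_N^c)<\infty$.

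On $E_N$, all but $O(\sqrt N)$ of the $w_t$ with $t<N$ have $G(w_t,\mu)\ge1/T_{\rm rand}-2\delta$. By superadditivity and continuity, for all $N$ beyond a constant independent of $\alpha$,

$$G(n(N)-\mathbf1,\hat\mu(N))\ge N(1/T_{\rm rand}-5\delta).$$

On $E_N$, RT has therefore stopped by time $N$ once the right side exceeds $\log(1/\alpha)+M\log(N+1)$. Summing $\mathbb P(\tau_\alpha>N)$ shows that $\mathbb E\tau_\alpha$ is finite and that

$$\limsup_{\alpha\to0}\frac{\mathbb E\tau_\alpha}{\log(1/\alpha)}\le\frac1{1/T_{\rm rand}-5\delta}.$$

Let $\delta\to0$ and use the lower bound in Section 2. The argument for $T_{\rm pair}$ is identical. $\square$

**Proof of Lemma 2.** Write $D=\Delta_{pq}$ and $V=V_{\{p,q\}}(n)$. Up to an additive constant, $S_p-S_q=\sum_ea_e\mu_e$ with $|a_e|=|e\cap\{p,q\}|$. All sums below are over pairs with $a_e\ne0$. We use

$$d_e(\mu_e,\nu_e)=\int_{\mu_e}^{\nu_e}\frac{u-\mu_e}{u(1-u)}\,du,\qquad|u(1-u)-\sigma_e^2|\le|u-\mu_e| .$$

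Put $\zeta=2D/(mV)$. If $\zeta<1$, choose $\nu_e=\mu_e-Da_e\sigma_e^2/(n_eV)$, leaving the other means unchanged. This equalises the two scores. It also has $|\nu_e-\mu_e|\le\zeta\sigma_e^2$, so $\nu_e\in(0,1)$ and $d_e\le(\nu_e-\mu_e)^2/(2\sigma_e^2(1-\zeta))$. Summing gives

$$\frac1{G_{pq}}\ge(1-\zeta)\frac{2V}{D^2}=\frac{2V}{D^2}-\frac4{mD}.$$

This inequality is trivial if $\zeta\ge1$.

For the reverse bound, let $x=|\nu_e-\mu_e|$ and $0\le t<1$. Young's inequality for $u\mapsto u/(\sigma_e^2+u)$ and its inverse gives

$$d_e\ge\int_0^x\frac{u\,du}{\sigma_e^2+u}\ge tx-\int_0^t\frac{\sigma_e^2r\,dr}{1-r}\ge tx-\frac{\sigma_e^2t^2}{2(1-t)} .$$

Take $t=h|a_e|/n_e$, where $h=D/(V+2D/m)$, so that $t\le2h/m<1$. Every admissible $\nu$ has $\sum_e|a_e||\nu_e-\mu_e|\ge D$. Therefore

$$G_{pq}\ge hD-\frac{h^2V}{2(1-2h/m)}=\frac{hD}2 .$$

This says that $1/G_{pq}\le2V/D^2+4/(mD)$. $\square$

**Proof of Lemma 3.** Subtract $\frac12$ from every $\mu_{i,j}$, which changes no gap. We use the local limit theorem: the density of a standardised sum of i.i.d. uniform variables converges uniformly to the normal density (Feller, 1971, XV.5).

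We first show that $\Delta\to0$. Let $L=[-A\sqrt K,A\sqrt K]$, and let $U$ consist of the first $\lfloor K/2\rfloor$ alternatives. Chebyshev's and Markov's inequalities show that the following both hold with probability $1-O(A^{-2})$:

- Fewer than $\min(\kappa,K-\kappa)$ scores lie outside $L$. In particular, both boundary scores lie in $L$.
- At least half of the partial sums $\sum_{j\in U\setminus\{i\}}\mu_{i,j}$, $i\in U$, lie in $L$.

Condition on the means within $U$, and suppose the second event holds. The scores of the members of $U$ are then independent. Each is its partial sum plus a sum of $\lceil K/2\rceil$ centred uniform variables.

Fix $\delta>0$ and divide $L$ into $O(\sqrt K)$ cells with lengths between $\delta/2$ and $\delta$. By the local limit theorem, each score whose partial sum lies in $L$ falls in a given cell with probability $\Omega(K^{-1/2})$. The constants here depend only on $A$ and $\delta$. The probability that some cell is empty is therefore $O(\sqrt K)e^{-\Omega(\sqrt K)}$.

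If no cell is empty and the first event holds, then $\Delta\le2\delta$. Letting $K\to\infty$ and then $A\to\infty$ proves that $\Delta\to0$ in probability.

Choose deterministic $\eta_K\to0$ with $\Delta/\eta_K\to0$ in probability, and put $J_0=\{i:g_i\le\eta_K\sqrt K\}$. Then

$$\sum_{i\notin J_0}g_i^{-2}\le\eta_K^{-2}=o(\Delta^{-2}).$$

Any two scores in $J_0$ differ by at most $2\eta_K\sqrt K$. For $i\ne j$, the difference $S_i-S_j$ has density $O(K^{-1/2})$, since it contains an independent sum of $K-2$ uniform variables. Thus $\mathbb E|J_0|^2\le K+O(\eta_KK^2)$, and $|J_0|=o(K)$. Adding the two boundary alternatives to $J_0$ gives the required set $J$. $\square$
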